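# The Price of Projection in Robust Simulation Based Inference

Claude

*Autonomous unpublished manuscript*

*Robust simulation based inference (SBI) reports a confidence set for a projection parameter, the value that minimizes a discrepancy between the model and the true distribution. Each discrepancy in use has a drawback, and one might hope that a better one is waiting to be found. We determine what the best possible discrepancy can achieve. Suppose that the model has $M$ members whose density ratios are bounded by $K$, and that the truth is within squared Hellinger distance $\eta$ of the model. Let $\delta=\eta+\log(M/\alpha)/n$ be the usual rate of robust estimation. Over all discrepancies and all confidence sets with assumption-free coverage $1-\alpha$, the minimax squared radius has order $\min\{1,\delta\log(2+K/\delta)\}$. The extra factor is paid even when the model is correct, and for high dimensional binary data it has the order of the dimension. A single discrepancy with no tuning parameter attains the bound. It is efficient in regular models, and its confidence set is valid for any number of simulations. The obstruction is present even for two Gaussians in $\mathbb R^D$ with identity covariance, where the best discrepancy needs $D^{2/7}$ observations, up to logarithms. Both costs disappear if the target is not required to be a projection.*

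**Contents.** 1 Introduction · 2 Projection Parameters and Honest Confidence Sets · 3 The Minimax Radius Over All Discrepancies · 4 Robust SBI Using the Floored Likelihood · 5 Two Gaussians · 6 Robust Inference Without Projection · 7 Conclusion · References · A Proofs

## 1 Introduction

A simulator is rarely an exact description of the data. Tomaselli, Ventura and Wasserman (2025) therefore take the target of SBI to be the *projection parameter*
$$\theta^*=\operatorname*{argmin}_\theta\, d(P_\theta,P),$$
where $P$ is the true distribution and $d$ is a discrepancy. They get confidence sets by inverting tests of relative fit, following Park, Balakrishnan and Wasserman (2023) and Takatsu and Kuchibhotla (2025).

Their comparison of three discrepancies has no winner. The Hellinger distance (Beran, 1977) is efficient, but their coverage guarantee for it needs smoothness of $P$ and an estimate of its density ratio. The power divergence (Basu et al., 1998) and the kernel distance (Briol et al., 2019) can avoid that estimate, but they are not efficient. This raises a question about the framework itself. Is there a discrepancy whose projection can be covered for every $P$, by a set that is as small as a likelihood based set when the model is right?

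The known negative results fix the discrepancy in advance. Bousquet, Kane and Moran (2019) show that total variation distances to two candidates can only be compared up to a factor of 3. Modak, Balakrishnan and Suresh (2025) prove a bound of this kind for the Hellinger distance. Aiyer et al. (2026) treat integral probability metrics and Rényi divergences. On the positive side, Park et al. (2023) cover the exact projection for some discrepancies and an approximate projection for others. The estimators of Le Cam (1973), Birgé (1983) and Baraud and Birgé (2018) are robust at the optimal Hellinger rate, but they come with no coverage statement for a projection. None of these results excludes an ideal discrepancy.

We show that there is no ideal discrepancy, and we find how close one can get. The lower bounds use only the fact that, for each $P$, a discrepancy ranks the candidate distributions. Confidence sets that are too small force a cycle in this ranking. Such cycles are familiar from voting theory (Arrow, 1951; McKelvey, 1976).

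**Contributions.**

(1) We find the minimax radius of a confidence set for a projection parameter, optimized over all discrepancies, up to universal constants (Section 3).

(2) We give one discrepancy that attains this radius, with an SBI confidence set that is valid for every sample size and every number of simulations. In regular models its point estimator equals the mle with probability tending to one (Section 4).

(3) For models consisting of two Gaussians in $\mathbb R^D$, we show that the sample size needed by the best discrepancy is $D^{2/7}$, up to logarithms (Section 5).

(4) We show that a target defined by pairwise comparisons within the model pays neither price (Section 6).

Table 1 summarizes the results. Proofs are in Appendix A.

| Target | Coverage holds for | Squared radius, ratios at most $K$ | Sample size, two Gaussians |
|---|---|---|---|
| True parameter | $P$ in the model | $O(\delta)$ | $O(1)$ |
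| Projection, best discrepancy | all $P$ | $\Theta(\min\{1,\delta\log(2+K/\delta)\})$ | $D^{2/7+o(1)}$ |
| Pairwise target | all $P$ | $O(\delta)$ | $O(1)$ |

*Table 1: Worst case performance when the model is correct, so that $\delta=\log(M/\alpha)/n$.*

## 2 Projection Parameters and Honest Confidence Sets

We observe iid data $Y_1,\ldots,Y_n\sim P$, with empirical distribution $P_n$. We write $Pf=\int f\,dP$. For finite measures, let
$$h^2(P,Q)=\int\bigl(\sqrt{dP}-\sqrt{dQ}\bigr)^2 .$$
Let $G$ be a reference distribution. Let $\mathcal Q_K$ be the set of distributions $Q$ whose ratio $q=dQ/dG$ is at most $K$, and fix for each of them a version with $0\le q\le K$ everywhere. For a model $\mathcal P=\{P_\theta:\theta\in\Theta\}$ we write $s_\theta=dP_\theta/dG$. Throughout, $0<\alpha\le1/8$. The constants $c,C>0$ may change from line to line and are universal unless stated otherwise.

**Discrepancies.** A *discrepancy* is any function $d(Q,P)$ with values in $[-\infty,\infty]$. We assume no symmetry, convexity or continuity. It may be tuned to $n$, $\alpha$, $G$ and all the other constants of the problem. The only restriction is that $d(Q,P)$ does not depend on which other distributions are in the model.

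**Honesty.** A random set $\hat C\subset\Theta$ is *honest* for $d$ if
$$\Pr\nolimits_P(\theta^*\in\hat C)\ge1-\alpha\quad\text{for every $P$ and every minimizer $\theta^*$ of $d(P_\theta,P)$.}$$
The set may be randomized and may use exact knowledge of the model. Our lower bounds therefore hold for every simulation budget.

**Size.** Fix $M\ge2$ and $\eta\ge0$. Let $R(d)$ be the infimum of the numbers $r$ with the following property. Every model $\mathcal P\subset\mathcal Q_K$ with at most $M$ members has an honest set $\hat C$ such that
$$\Pr\nolimits_P\bigl(h^2(P_\theta,P)\le r\text{ for all }\theta\in\hat C\bigr)\ge\tfrac34\quad\text{whenever }\min_\theta h^2(P_\theta,P)\le\eta .$$
Thus we always ask for coverage, but we ask for a small set only when the model is nearly right. In SBI, $M$ is the number of parameter values at which the simulator is run, and $\log M$ plays the role of the parameter dimension.

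The benchmark is the Le Cam–Birgé rate
$$\delta=\eta+\frac{\log(M/\alpha)}{n}.$$
For example, suppose that $\eta=0$ and that coverage is required only for $P\in\mathcal P$. Keep every $\theta$ whose likelihood is at least $\alpha$ times the average likelihood. This set, a relative of universal inference (Wasserman, Ramdas and Balakrishnan, 2020), is valid and has squared radius $O(\delta)$ for every $K$.

## 3 The Minimax Radius Over All Discrepancies

Define
$$\varphi_K(\delta)=\min\{1,\ \delta\log(2+K/\delta)\}.$$

**Theorem 1.** *Let $n\ge1$, $M\ge2$ and $\eta\ge0$.*

*(a) If $G$ has no atoms and $K\ge2$, then*
$$c\,\varphi_K(\delta)\le\inf_d R(d)\le C\,\varphi_K(\delta).$$

*(b) Let $G$ be uniform on $\{0,1\}^D$ and $K=2^D$, so that $\mathcal Q_K$ contains all distributions. If $D\ge C\log(nM/\alpha)$, then*
$$c\min\{1,D\delta\}\le\inf_dR(d)\le C\min\{1,D\delta\}.$$

*Both upper bounds are attained by the discrepancy (1) below, which depends only on $G$.*

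The main case is $\eta=0$. The model is then correct, and the mle estimates the truth at rate $\delta$. The loss comes entirely from having to cover the projection under other distributions. There are three consequences.

- For two densities on $[0,1]$ bounded by 2, the best possible squared radius is of order $(\log n)/n$ rather than $1/n$.
- For high dimensional binary data, a set of small fixed radius needs $n$ of order $D\log M$ rather than $\log M$.
- If the ratios are unrestricted, then for every discrepancy and every $n$ there is a two point model whose honest sets have radius bounded below by a universal constant.

**The idea.** Divide the sample space into many cells, and let $P$ live on a tiny hidden subset of each cell. Start with a candidate distribution that is spread around these subsets. Form a successor by halving its support in most cells, always keeping the hidden subset, and by dropping a fraction $1/L$ of the cells. Cells dropped earlier come back with a wide support.

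To a statistician who knows only the candidate and its successors, data from $P$ look like data from a successor. A small confidence set must then exclude the candidate. If the set is honest, some successor must have strictly smaller discrepancy. But the step can be repeated forever within one finite family, which is impossible. The densities need a range of about $2^L$, and this gives $L\asymp\log(K/\delta)$.

Hiding a sparse distribution behind a birthday bound is a standard device, used for instance by Bousquet et al. (2019). Here a single $P$ has to be hidden from every model in the family at once.

**Remark:** *The distribution $P$ in the proof belongs to $\mathcal Q_K$, so assuming a bounded true density does not help. The theorem also applies to asymptotic methods once their miscoverage is uniformly below $1/8$. It does not conflict with limit theorems for a fixed model and a fixed $P$, or with results that assume a known smoothness bound on $P$.*

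## 4 Robust SBI Using the Floored Likelihood

**The discrepancy.** Define
$$d_{\rm fl}(Q,P)=\inf_{0<\tau\le1}\bigl\{2\tau-P\log(q+\tau)\bigr\}.\tag{1}$$
Each candidate may put a floor $\tau$ under its density ratio, at a cost of $2\tau$. As with the log-likelihood, we omit a centering term that depends only on $P$.

Adding a constant to a density is an old idea. It appears as a noise component in clustering (Banfield and Raftery, 1993; Hennig, 2004) and in comparisons of Kullback–Leibler and Hellinger distances (Wong and Shen, 1995). In (1) the penalty lets $P$ choose the floor, so the target does not depend on $n$ or $\eta$. The target is the true parameter when the model is correct:

**Lemma 2.** *For $Q,Q'\in\mathcal Q_K$, we have $d_{\rm fl}(Q',Q)-d_{\rm fl}(Q,Q)\ge h^2(Q,Q')/2$.*

**Simulation.** Suppose that
$$s_\theta(y)=\mathbb E\,\kappa(y,X(\theta)),\qquad0\le\kappa\le K,$$
where $X(\theta)$ is the output of a simulator and $\kappa$ is known. This includes intractable latent processes observed through a known noise distribution with bounded ratio to $G$. It also includes every simulator on a space of $K$ points, with $G$ uniform and $\kappa(y,x)=K\,\mathbb I\{x=y\}$. If $s_\theta$ can be evaluated, set $m=\infty$ and $\hat s_{\theta,i}=s_\theta(Y_i)$ below. The parameter space $\Theta$ may be infinite.

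---

**Algorithm 1: Floored Likelihood Confidence Set**

1. Choose competitors $\theta_1,\ldots,\theta_M\in\Theta$ without looking at the data.
2. For each $\theta$ that is needed and each $i\le n$, simulate $X_{i1}(\theta),\ldots,X_{im}(\theta)$, independently of the data and across $i$. Let $\hat s_{\theta,i}=m^{-1}\sum_l\kappa(Y_i,X_{il}(\theta))$.
3. Let $\mathcal T=\{2^l/n:l=0,1,\ldots\}\cap(0,1]$. For $t\in\mathcal T$, put $B_t=\log(8K/t)$, $\lambda_t=1/(128B_t)$ and
$$E_{j,t,\tau}(\theta)=e^{2n\lambda_t(\tau-t)}\prod_{i=1}^n\left(1+\lambda_t\log\frac{\hat s_{\theta_j,i}+t}{\hat s_{\theta,i}+K/m+\tau}\right).$$
4. Let
$$E(\theta)=\frac1M\sum_{j=1}^M\sum_{t\in\mathcal T}\frac1{2nt}\inf_{0<\tau\le1}E_{j,t,\tau}(\theta).$$
5. Return $\hat C=\{\theta:E(\theta)<1/\alpha\}$.

---

Step 3 is a test of relative fit in the betting form of Waudby-Smith and Ramdas (2024). Step 4 averages e-values (Vovk and Wang, 2021). The term $K/m$ makes the simulation error conservative. The data are not split, and the density of $P$ is never estimated.

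**Theorem 3.** *Let $P$ be any distribution and let $n,m\ge1$.*

*(a) Every minimizer $\theta^*$ of $d_{\rm fl}(P_\theta,P)$ over $\Theta$ satisfies $\Pr(\theta^*\in\hat C)\ge1-\alpha$.*

*(b) Let*
$$\delta_m=\min_jh^2(P_{\theta_j},P)+\frac{\log(M/\alpha)}n+\frac Km .$$
*For every $\theta\in\Theta$,*
$$\Pr(\theta\in\hat C)\le\exp\left\{Cn\delta_m-\frac{c\,n\,h^2(P_\theta,P)}{\log(2+K/\delta_m)}\right\}.$$
*In particular, with probability at least $1-\alpha$, every $\theta_j\in\hat C$ satisfies $h^2(P_{\theta_j},P)\le C\varphi_K(\delta_m)$.*

So the number of simulations affects only the size of the set. The radius in Theorem 1 is reached once $m\ge K/\delta$. We do not claim that this simulation budget is optimal.

**Efficiency.** The next result concerns the point estimator computed from the exact ratios.

**Theorem 4.** *Let $\mathcal P\subset\mathcal Q_K$, let $\Theta\subset\mathbb R^k$ be compact and let $P=P_{\theta_0}$. Suppose that:*

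*(1) $|s_\theta-s_{\theta'}|\le F\|\theta-\theta'\|$ for a finite function $F$ with $GF<\infty$.*

*(2) $h(P_\theta,P)\ge c_0\|\theta-\theta_0\|$ for some $c_0>0$.*

*(3) For $\theta$ near $\theta_0$, $s_\theta\ge s_{\theta_0}\exp(-F_1\|\theta-\theta_0\|)$, where $F_1\ge0$ and $PF_1^3<\infty$.*

*Then, with probability tending to one, the minimizers of $d_{\rm fl}(P_\theta,P_n)$ are exactly the maximizers of the likelihood.*

Under these conditions the estimator is efficient whenever the mle is.

## 5 Two Gaussians

The models that prove Theorem 1 are built for the purpose. We now show that the obstruction arises in the most familiar family.

Let $N_\mu=N(\mu,I_D)$, and consider the models $\{N_{\mu_0},N_{\mu_1}\}$ with $\|\mu_0-\mu_1\|\ge1$. We want an honest set that excludes the wrong member with probability at least $3/4$ when the model is correct. Equivalently, for each such pair we want a test $\phi$, measurable in the data and the two means, with
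$$P^n\phi\le\alpha\ \text{ whenever }d(N_{\mu_0},P)\le d(N_{\mu_1},P),\qquad N_{\mu_1}^n\phi\ge\tfrac34.\tag{2}$$
Let $n^*(D)$ be the smallest $n$ at which some discrepancy admits such tests for all these pairs.

**Theorem 5.** *There are constants $c,C$, depending only on $\alpha$, such that for all large $D$,*
$$c\,(D/\log D)^{2/7}\le n^*(D)\le C\,(D\log D)^{2/7}.$$

If the model is assumed to be correct, the problem is one dimensional and a bounded sample size is enough. Theorem 5 says that no test of relative fit, for any discrepancy, has both assumption-free validity and dimension-free power.

The exponent has the following informal explanation. A sample of size $n$ overlooks a group of mass about $1/n$, so an undetected cycle of means needs about $n$ steps. Along the cycle, the squared distance from a point to the current mean drifts over a range of order $n$. The inner products of $n$ observations reveal such a spread once it exceeds $\sqrt D\,n^{-3/4}$. The two quantities balance at $n=D^{2/7}$.

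## 6 Robust Inference Without Projection

One might suspect that these costs come from demanding coverage for every $P$. We show that they come from the form of the target.

For a finite model, let
$$\psi_{\theta\theta'}=\frac{\sqrt{s_{\theta'}}-\sqrt{s_\theta}}{\sqrt{s_{\theta'}}+\sqrt{s_\theta}},\qquad\Upsilon_P(\theta)=\max_{\theta'}P\psi_{\theta\theta'},$$
with $0/0=0$. We call a minimizer of $\Upsilon_P$ a *pairwise target*. It is the population version of the $\rho$-estimator of Baraud and Birgé (2018). In voting terms it is the minimax rule (Kramer, 1977), which selects the candidate whose worst defeat is mildest.

Let $x=\log(4M^2/\alpha)/n$. Let $\mathcal R$ be the set of distributions $P'$ such that
$$|P_ng-P'g|\le\sqrt{2xP'g^2}+2x\quad\text{for all }g\in\{\psi_{\theta\theta'},\psi_{\theta\theta'}^2:\theta,\theta'\in\Theta\}.$$
Let $\tilde C$ consist of the pairwise targets of all $P'\in\mathcal R$.

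**Theorem 6.** *Consider any model with at most $M$ members, with no bound on the ratios. If $P=P_{\theta_0}$, the pairwise targets are the $\theta$ with $P_\theta=P$. For any $P$, with probability at least $1-\alpha$, the set $\tilde C$ contains all pairwise targets of $P$ and*
$$\max_{\theta\in\tilde C}h^2(P_\theta,P)\le C\Bigl(\min_\theta h^2(P_\theta,P)+\frac{\log(M/\alpha)}n\Bigr).$$

This follows quickly from the inequalities of Baraud and Birgé. It escapes Theorems 1 and 5 because $\Upsilon_P(\theta)$ depends on the other members of the model. Adding a third candidate may reverse the order of two others, which cannot happen with a discrepancy.

## 7 Conclusion

We have found the minimax radius of honest confidence sets for projection parameters, over all discrepancies. It exceeds the rate of robust estimation by the factor $\log(2+K/\delta)$, even when the model is correct. A user who wants a projection can attain this radius with the floored likelihood. A user who wants the smaller radius in every model must let the target depend on the model as a whole.

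The lower bounds are worst case statements, and a particular model may allow smaller sets. It would be useful to know which families do. Other open problems are the optimal simulation budget and the logarithmic gap in Theorem 5. The discrepancy that attains the upper bound in Theorem 5 depends on $n$, and we do not propose it for practical use.

## A Proofs

### Proof of Theorem 1

The upper bounds follow from Theorem 3 with $m=\infty$ and all members of the model as competitors. In part (b), $\delta\ge1/n$ gives $\log(2+K/\delta)\le CD$.

For the lower bounds, let $L\ge2$ be a power of two, and let
$$0<\varepsilon\le1,\qquad\gamma:=\frac{\varepsilon}{L-1}\le\frac\delta{32}.\tag{3}$$
We construct a family of distributions and show that $R(d)\ge\varepsilon/4$ for every $d$, provided that the family lies in $\mathcal Q_K$.

**Step 1: cells.** Let $k$ be the smallest integer with $L^{k-1}\ge M+L$. The vector space $\mathbb F_L^k$ has $J_0=L^k\le L^2(M+L)$ points and at least $L^{k-1}$ linear hyperplanes. Under the uniform distribution, distinct hyperplanes are pairwise independent events of probability $1/L$. So for any multiple $J$ of $J_0$ there are pairwise independent sets $H_1,\ldots,H_{M-1+L}\subset\{1,\ldots,J\}$, each of proportion $1/L$. Take
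$$J>2n^2\alpha^{-2}L\log(M+L).\tag{4}$$

Partition the sample space into a set $\mathcal Y_0$ of $G$-measure $1/2$ and $J2^{L+1}$ pieces of equal measure. Label the pieces by $(u,z)$, where $u\le J$ is the *cell* and $z\in\{0,1\}^{L+1}$.

Let $\omega=(\omega_u)_{u\le J}$ be a list of strings in $\{0,1\}^{L+1}$. Given depths $a(u)\in\{1,\ldots,L+1\}$ and weights $w(u)\ge0$ with average 1, define a distribution $Q[a,w]$ as follows. It puts mass $1-\varepsilon$ on $\mathcal Y_0$. For each $u$, it puts mass $\varepsilon w(u)/J$ on the union of the pieces $(u,z)$ for which $z$ agrees with $\omega_u$ in the first $a(u)$ bits. Within each of these sets it is proportional to $G$.

**Step 2: the family.** A *state* is a sequence $s=(s_1,\ldots,s_L)$ of distinct elements of $\{1,\ldots,M-1+L\}$. Let $a_s(u)$ be the first $i$ with $u\in H_{s_i}$, or $L+1$ if there is none. Put
$$\bar a_s=\min(a_s+1,L+1),\qquad w_j(u)=\frac{\mathbb I\{u\notin H_j\}}{1-1/L},$$
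$$Q_s=Q[a_s,w_{s_1}],\qquad\bar Q_s=Q[\bar a_s,1],\qquad P_\omega=Q[L+1,1].$$
All these distributions have ratio at most $\max(2,\varepsilon2^{L+3})$.

A state $s$ has $M-1$ *successors* $js=(j,s_1,\ldots,s_{L-1})$, one for each $j$ that does not occur in $s$. Outside $H_j$ we have $a_{js}=\bar a_s$. Hence
$$Q_{js}=Q[\bar a_s,w_j].$$
Let $\mathcal P_s$ be the model consisting of $Q_s$ and the $Q_{js}$. Both $\mathcal P_s$ and $\bar Q_s$ depend on $\omega$ only through the first $\bar a_s(u)$ bits of each $\omega_u$. Call these the bits *revealed* by $s$.

By Bonferroni's inequality, the proportion of cells with $2\le a_s(u)\le L$ is at least
$$1-\binom L2\frac1{L^2}-\frac1L=\frac{L-1}{2L}.$$
In each such cell, half the mass of $Q_s$ lies outside the support of $\bar Q_s$. That support contains the support of every $Q_{js}$. Therefore
$$h^2(Q_s,\bar Q_s)\ge\varepsilon/4,\qquad h^2(Q_s,Q_{js})\ge\varepsilon/4.\tag{5}$$

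The ratio $W_j=dQ_{js}/d\bar Q_s$ equals 1 on $\mathcal Y_0$ and $w_j(u)$ on cell $u$. By pairwise independence,
$$\bar Q_s(W_jW_{j'})=1+\gamma\,\mathbb I\{j=j'\}.\tag{6}$$
In particular, $h^2(Q_{js},\bar Q_s)\le\bar Q_s(W_j-1)^2=\gamma$.

**Step 3: a small set excludes $Q_s$ under $\bar Q_s$.** Suppose that $R(d)<\varepsilon/4$. For each $s$ and each value of its revealed bits, fix an honest set for $\mathcal P_s$ that achieves some $r<\varepsilon/4$. Let $\phi_s(y_1,\ldots,y_n)$ be the probability that this set excludes $Q_s$. We claim that
$$\bar Q_s^n\phi_s\ge2\alpha.\tag{7}$$

If $\eta\ge\log(M/\alpha)/n$, then $\gamma\le\eta$. The size guarantee applies to $\bar Q_s$, and (5) gives $\bar Q_s^n\phi_s\ge3/4$.

Otherwise $n\gamma\le\frac1{16}\log(M/\alpha)$, so $(1+\gamma)^n-1\le M/(16\alpha)$. By (5), $Q_{js}^n\phi_s\ge3/4$ for every successor. Average over the successors, and apply the Cauchy–Schwarz inequality and (6):
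$$\frac9{16}\le\bar Q_s^n\phi_s\left(1+\frac{(1+\gamma)^n-1}{M-1}\right)\le\bar Q_s^n\phi_s\left(1+\frac1{8\alpha}\right)\le\frac{\bar Q_s^n\phi_s}{4\alpha}.$$
This proves (7).

**Step 4: one distribution defeats every state.** Draw $\omega$ uniformly and let $f_s(\omega)=P_\omega^n\phi_s$. Condition on the bits revealed by $s$, so that $\phi_s$ is fixed.

Under the mixture $\mathbb E P_\omega^n$ and under $\bar Q_s^n$, the observations are assigned to $\mathcal Y_0$ and to the cells with the same probabilities. Given an assignment in which no cell is repeated, the two laws agree, because the unrevealed bits are independent and uniform. By (7) and (4),
$$\mathbb Ef_s\ge2\alpha-\frac{n^2}{2J}\ge\frac{3\alpha}2.$$
Changing the unrevealed bits of one cell changes $P_\omega$ by at most $1/J$ in total variation. It therefore changes $f_s$ by at most $n/J$. The bounded differences inequality and (4) give
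$$\Pr(f_s\le\alpha)\le\exp\{-\alpha^2J/(2n^2)\}<(M+L)^{-L}.$$
The same bound holds unconditionally. There are at most $(M+L)^L$ states, so some $\omega$ has $f_s(\omega)>\alpha$ for every $s$.

Fix this $\omega$, and choose a state $s$ that minimizes $d(Q_s,P_\omega)$. Its successors are states, so $Q_s$ is a projection of $P_\omega$ onto $\mathcal P_s$. Honesty gives $f_s(\omega)\le\alpha$, a contradiction. Hence $R(d)\ge\varepsilon/4$.

**Step 5: parameters.** For (a), let $\delta'=\min(\delta,1)$, and note that $\varphi_K(\delta')=\varphi_K(\delta)$. Let $L$ be the largest power of two with $4^L\le8K/\delta'$. Then $L\ge2$ and $L\ge c\log(2+K/\delta')$. Take $\varepsilon=\min(1,L\delta'/64)$. Then (3) holds, and
$$\varepsilon2^{L+3}\le\delta'4^L/8\le K.$$
Since $G$ has no atoms, the partition exists for every $J$. So $R(d)\ge c\varphi_K(\delta)$.

For (b), let $L$ be the power of two in $(D/8,D/4]$. Take $J=2^{D-L-2}$ and $\varepsilon=\min(1,L\delta/64)$. The pieces are then single points. If $D\ge C\log(nM/\alpha)$ with $C$ large, then $L\ge2$, $J\ge J_0$ and (4) holds. Since $J$ and $J_0$ are powers of two, $J_0$ divides $J$. So $R(d)\ge c\min(1,D\delta)$. $\Box$

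### Proof of Lemma 2

Letting $\tau\downarrow0$ gives $d_{\rm fl}(Q,Q)\le-Q\log q$. The inequality $\log x\ge2-2x^{-1/2}$ gives, for every $\tau$,
$$2\tau+Q\log\frac q{q'+\tau}\ge2\tau+2-2G\sqrt{q(q'+\tau)}=\tau+h^2(Q,Q'+\tau G).$$
Since $h^2(Q',Q'+\tau G)\le\tau$, the right side is at least $h^2(Q,Q')/2$. $\Box$

### Proof of Theorem 3

Fix $\theta,j,t,\tau$, and write $B=B_t\ge2$ and $\lambda=\lambda_t$. Let $Z_i$ be the logarithm in step 3 of the algorithm. The $Z_i$ are iid and $Z_i\ge\log(t/(3K))\ge-B$. So all factors in the product are positive.

**Part (a).** Let $U_1,\ldots,U_{m+1}$ be iid in $[0,K]$ with mean $s$. Let $\hat s$ be the average of the first $m$ and $\bar U$ the average of all $m+1$. Then $\bar U\le\hat s+K/m$. By independence and exchangeability,
$$\mathbb E\frac{s+\tau}{\hat s+K/m+\tau}=\mathbb E\frac{U_{m+1}+\tau}{\hat s+K/m+\tau}\le\mathbb E\frac{U_{m+1}+\tau}{\bar U+\tau}=1.$$
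Jensen's inequality now gives $\mathbb E\log(\hat s+K/m+\tau)\ge\log(s+\tau)$. It also gives $\mathbb E\log(\hat s+t)\le\log(s+t)$. Applying these conditionally on $Y_i$, we get
$$\mathbb EZ_i\le P\log(s_{\theta_j}+t)-P\log(s_\theta+\tau).$$
Therefore
$$\mathbb E\,E_{j,t,\tau}(\theta)\le\exp\bigl\{n\lambda\bigl[2\tau-P\log(s_\theta+\tau)-d_{\rm fl}(P_{\theta_j},P)\bigr]\bigr\}.$$
For $\theta=\theta^*$, the infimum of the right side over $\tau$ is at most 1. So $\mathbb E\inf_\tau E_{j,t,\tau}(\theta^*)\le1$. The weights in step 4 sum to at most 1, and Markov's inequality proves (a).

**Part (b).** The bound is trivial for $\delta_m>1/2$ if $C$ is large. Otherwise, let $j$ attain the minimum in $\delta_m$, and choose $t\in\mathcal T$ with $\delta_m\le t<2\delta_m$. Write $h_\theta=h(P_\theta,P)$.

Let $\Lambda$ be the joint law of the simulations attached to one observation, and let $\tilde P=P\otimes\Lambda$. Let $A$ and $A'$ be the measures whose densities with respect to $G\otimes\Lambda$ are
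$$a=\hat s_{\theta_j}+t,\qquad a'=\hat s_\theta+K/m+\tau.$$
Their masses are $1+t$ and $1+K/m+\tau$. Put $H=h(A,A')$ and $\rho=h^2(\tilde P,A)$.

In the notation of part (a), $\mathbb E(\sqrt{\hat s}-\sqrt s)^2\le\operatorname{Var}(\hat s)/s\le K/m$, and the left side is zero if $s=0$. Hence
$$h^2(A,P_{\theta_j}\otimes\Lambda)\le2t+2K/m,\qquad h^2(A',P_\theta\otimes\Lambda)\le2\tau+4K/m.$$
The triangle inequality gives
$$\rho\le8t,\qquad h_\theta^2\le3H^2+6\tau+36t.\tag{8}$$

Let $f=\min\{\log(a/a'),2\}$ and $w=\sqrt{a'/a}-1$. Then $|f|\le B$, $f\ge-2w$ and $|f|\le4|w|$. Thus
$$Af\ge H^2+t-\tau-K/m,\qquad Af^2\le16H^2.$$
With respect to a common dominating measure, write $\sqrt{d\tilde P}=\sqrt{dA}+e$, where $\int e^2=\rho$. Expanding the square gives
$$\tilde Pf\ge Af-8H\sqrt\rho-B\rho\ge Af-H^2/2-(32+B)\rho,$$
$$\tilde Pf^2\le32H^2+2B^2\rho.$$
Using $\lambda=1/(128B)$, $B\ge2$, $K/m\le t$ and (8), we get
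$$2\tau-2t+\tilde Pf-2\lambda\tilde Pf^2\ \ge\ \frac{H^2}4+\tau-2t-18B\rho\ \ge\ \frac{h_\theta^2}{12}+\frac\tau2-147Bt.$$
Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, it follows that
$$\mathbb E\bigl[E_{j,t,\tau}(\theta)^{-1}\bigr]\le\exp\{-n\lambda(h_\theta^2/12+\tau/2-147Bt)\}.$$

Now let $\tau_l=\min(lBt,1)$ for $0\le l\le\lceil1/(Bt)\rceil$. For $\tau_{l-1}<\tau\le\tau_l$ we have $E_{j,t,\tau}\ge e^{-2n\lambda Bt}E_{j,t,\tau_l}$. Also $n\lambda Bt=nt/128\ge1/128$. Summing a geometric series over $l$ gives
$$\mathbb E\Bigl[\bigl(\inf_\tau E_{j,t,\tau}(\theta)\bigr)^{-1}\Bigr]\le C\exp\{2nt-n\lambda h_\theta^2/12\}.$$
If $\theta\in\hat C$, then $\inf_\tau E_{j,t,\tau}(\theta)<2ntM/\alpha\le2e^{2nt}$. Markov's inequality gives the stated tail bound, because $t<2\delta_m$, $n\delta_m\ge1$ and $B\le C\log(2+K/\delta_m)$.

If $h_\theta^2\ge C\delta_m\log(2+K/\delta_m)$ with $C$ large, the tail bound is at most $e^{-n\delta_m}\le\alpha/M$. A union bound, together with $h^2\le2$, gives the last claim. $\Box$

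### Proof of Theorem 4

For $(\theta,\tau)\in\Theta\times[0,1]$, let
$$\mathcal L(\theta,\tau)=\prod_ie^{-2\tau}\,\frac{s_\theta(Y_i)+\tau}{s_{\theta_0}(Y_i)}.$$
Minimizing $d_{\rm fl}(P_\theta,P_n)$ is the same as maximizing $\max_\tau\mathcal L(\theta,\tau)$. Note that $\mathcal L(\theta_0,0)=1$. Constants in this proof may depend on the model.

Cover $\Theta\times[0,1]$ by $O(n^{k+1})$ sets of diameter at most $1/n$, and pick a point $(\theta,\tau)$ in each. On that set, the floored ratios are bounded by $g=s_\theta+\tau+(F+1)/n$. Write $Gg=1+\tau'$, so that $\tau'\le\tau+C/n$. Since $h^2(P_\theta,gG)\le\tau'$, we have $h^2(P,gG)\ge h^2(P_\theta,P)/4-\tau'/2$. Hence
$$G\sqrt{s_{\theta_0}g}=1+\frac{\tau'-h^2(P,gG)}2\le1+\frac{3\tau'}4-\frac{h^2(P_\theta,P)}8.$$
So the supremum of $\sqrt{\mathcal L}$ over the set has expectation at most $C\exp\{-nh^2(P_\theta,P)/8\}$. Apply Markov's inequality, a union bound and condition (2). With probability tending to one, $\mathcal L(\theta,\tau)\ge1$ only if $\|\theta-\theta_0\|\le C\sqrt{(\log n)/n}$.

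By condition (3), $\max_iF_1(Y_i)=O_P(n^{1/3})$. So, with probability tending to one, $s_\theta(Y_i)\ge\frac23s_{\theta_0}(Y_i)$ for all such $\theta$ and all $i$. By the law of large numbers, $n^{-1}\sum_i1/s_{\theta_0}(Y_i)\to G(s_{\theta_0}>0)\le1$. Thus, with probability tending to one, for all such $\theta$ and all $\tau$,
$$\partial_\tau\log\mathcal L(\theta,\tau)\le-2n+\sum_i\frac1{s_\theta(Y_i)}<0.$$
Every maximizer of $\mathcal L$ then has $\tau=0$, which proves the claim. $\Box$

### Proof of Theorem 5: lower bound

Suppose that tests satisfying (2) exist with $n=\lfloor c(D/\log D)^{2/7}\rfloor$. This covers all smaller sample sizes, since observations can be ignored. We derive a contradiction for small $c$ and large $D$. Set
$$L=16n,\quad\beta=\frac2{L(L-1)},\quad b=\lfloor\beta D\rfloor,\quad J=Lb,\quad\nu=\lceil5\log D\rceil,\quad r=\nu n.$$
For large $D$ we have $J\ge D/L$, $r\le D$ and $r^2/J\le1/16$.

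**Step 1: a cycle of means.** Draw $J$ independent $N(0,I_D)$ points, called atoms. Divide them into $L$ groups of size $b$, indexed modulo $L$, with averages $\bar x_i$. Let $a_k=\beta k$ for $0\le k<L$. Then $\sum_ka_k=1$ and $\sum_ka_k^2\le2/L$. With an independent $\xi\sim N(0,I_D)$, define
$$\mu_i=\sum_{k=0}^{L-1}a_k\bar x_{i+k}+\sigma\xi,\qquad\sigma^2=\frac1b\Bigl(\frac2{L-1}-\sum_ka_k^2\Bigr)>0.$$
Then
$$v_i:=\mu_i-\mu_{i+1}=\beta\sum_{k=1}^{L-1}(\bar x_{i+k}-\bar x_i).$$
Each coordinate of $v_i$ has variance $2\beta/b\ge2/D$. So, for large $D$, all the $\|v_i\|$ are at least 1 with probability at least $1/2$.

Fix $i$. Let $x,x'$ be atoms in groups $i+k$ and $i+k'$, where $k,k'\ne0$. In each coordinate, using $a_0=0$,
$$\operatorname{Cov}(x-\mu_i,v_i)=\frac\beta b-\frac\beta b\sum_{l\ge1}a_l=0,\tag{9}$$
$$\operatorname{Cov}(x-\mu_i,x'-\mu_i)=\mathbb I\{x=x'\}-\omega_k-\omega_{k'},\qquad\omega_k=\frac1b\Bigl(a_k-\frac1{L-1}\Bigr).\tag{10}$$
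The numbers $\omega_1,\ldots,\omega_{L-1}$ sum to zero and satisfy $|\omega_k|\le1/J$. By (9) and joint Normality, $v_i$ is independent of the collection of residuals $x-\mu_i$ outside group $i$.

Now shift all atoms and means by an independent $\zeta\sim N(0,S^2I_D)$. Let $P$ be uniform on the shifted atoms, and draw $\nu$ batches of $n$ observations from $P$. Let $\mathcal A_i$ be the event that:

- $\|v_i\|\ge1$;
- the $r$ sampled atoms are distinct, and none is in group $i$;
- the test with null mean $\mu_{i+1}+\zeta$ and alternative mean $\mu_i+\zeta$ accepts on every batch.

A randomized test uses independent randomization for each batch.

**Step 2: some $\mathcal A_i$ is not too rare.** Condition on atoms, means and shift such that all $\|v_i\|\ge1$. One of the $L$ shifted means, say $\mu_{i+1}+\zeta$, minimizes the discrepancy to $P$ among them. The null hypothesis of the corresponding test is true. Given the earlier batches, the next batch is accepted, avoids group $i$ and repeats no atom with probability at least
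$$1-\alpha-n/L-r^2/J\ge3/4.$$
Hence
$$\sum_i\Pr(\mathcal A_i)\ge\tfrac12(3/4)^\nu.\tag{11}$$

**Step 3: every $\mathcal A_i$ is rare.** Let $w\in\mathbb R^r$ have independent entries, uniform on $\omega_1,\ldots,\omega_{L-1}$. Put $A_w=-(w\mathbf 1^\top+\mathbf 1w^\top)$, so that $\|A_w\|_{\rm op}\le2r/J\le1/8$. On $r\times D$ matrices, define
$$\Gamma=\mathbb E_w\,N(0,I_r+A_w)^{\otimes D},\qquad\Gamma_0=N(0,I_r)^{\otimes D}.$$
For a fixed matrix $y$ with rows $y_1,\ldots,y_r$, let $g(y)$ be the probability that $\|v_i\|\ge1$ and that the test with null mean $\zeta-v_i$ and alternative mean $\zeta$ accepts on every batch of $\zeta+y_1,\ldots,\zeta+y_r$. The power condition in (2) gives $\Gamma_0g\le4^{-\nu}$.

As $S\to\infty$, replacing $\mu_i+\zeta$ by $\zeta$ changes its joint law with $v_i$ and the residuals by $o(1)$ in total variation. Given the indices of $r$ distinct atoms outside group $i$, their residuals are independent of $v_i$ and have the covariance (10). Each sequence of groups has probability $L^{-r}\le(L-1)^{-r}$. Therefore
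$$\Pr(\mathcal A_i)\le\Gamma g+o(1)\le2^{-\nu}\bigl\{\Gamma_0(d\Gamma/d\Gamma_0)^2\bigr\}^{1/2}+o(1).\tag{12}$$

We bound the second moment by the usual method (Ingster and Suslina, 2003). With $w'$ an independent copy of $w$, a Gaussian integral gives
$$\Gamma_0(d\Gamma/d\Gamma_0)^2=\mathbb E\det(I-A_wA_{w'})^{-D/2}.$$
The matrix $A_wA_{w'}$ has rank at most 2 and norm at most $4r^2/J^2\le1/2$. Hence
$$-\frac D2\log\det(I-A_wA_{w'})\le\frac D2\operatorname{tr}(A_wA_{w'})+\frac{16Dr^4}{J^4}=D\sum_{l=1}^rw_l\bigl(rw_l'+\mathbf 1^\top w'\bigr)+\frac{16Dr^4}{J^4}.$$
Given $w'$, the variables $Dw_l(rw_l'+\mathbf 1^\top w')$ are independent, centered and bounded by $2Dr/J^2$. By Hoeffding's lemma,
$$\log\Gamma_0(d\Gamma/d\Gamma_0)^2\le\frac{2D^2r^3+16Dr^4}{J^4}\le\frac{18\,r^3L^4}{D^2}\le Cc^7\nu.$$
Choose $c$ so that $Cc^7\le2\log1.2$. Then (12) gives $\Pr(\mathcal A_i)\le0.6^\nu+o(1)$. Letting $S\to\infty$ and comparing with (11), we get $1.25^\nu\le2L$. But $1.25^\nu\ge D>2L$ for large $D$. $\Box$

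### Proof of Theorem 5: upper bound

Constants here may depend on $\alpha$. Let $[z]_u=\max(-u,\min(z,u))$.

Let $Z\sim N(0,1)$. There is a constant $a\ge1$ such that
$$\mathbb E\min(\Delta^2+2\Delta Z,a)\ge\tfrac12\quad\text{for all }\Delta\ge1.\tag{13}$$
Indeed, $a=1$ works for all large $\Delta$. On a bounded range of $\Delta$, the left side tends uniformly to $\Delta^2$ as $a\to\infty$. Also, the second moment of the negative part of $\Delta^2+2\Delta Z$ is bounded uniformly in $\Delta$.

We use $2n$ observations $x_1,\ldots,x_n,y_1,\ldots,y_n$. Set
$$u=C_1\sqrt{D\log D},\qquad\rho=C_2un^{-3/4},\qquad T=400a\rho,\qquad n=\lceil C_3u^{4/7}\rceil.$$
The constants $C_1$ and $C_2$ are chosen below and do not depend on $C_3$. We take $C_3$ large enough that $n\ge80T\log(8/\alpha)$. As $D\to\infty$ we have $T\to\infty$, and eventually $a\le T\le u$ and $2\le n\le D$.

**Step 1: the discrepancy.** For $\mu\in\mathbb R^D$, let
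$$k_\mu(x,y)=[\langle x-\mu,y-\mu\rangle]_u,\qquad r_\mu(x)=\int k_\mu(x,y)\,dP(y),$$
$$\pi_\mu=(P\otimes P)\bigl(|\langle x-\mu,y-\mu\rangle|>u\bigr).$$
Call $\mu$ *central* for $P$ if $P|r_\mu|\le\rho$ and $u\pi_\mu\le\rho$. If $P$ has a central point, fix one, call it $\mu_P$, and define
$$d(N_\mu,P)=\int\bigl[\|x-\mu\|^2-\|x-\mu_P\|^2\bigr]_{2T}\,dP(x).$$
Set $d=0$ in all other cases.

**Step 2: central points nearly agree.** Let $\mu,\mu'$ be central, and let $W(x)=\|x-\mu\|^2-\|x-\mu'\|^2$. We claim that
$$P(|W|>T)<1/(4a).\tag{14}$$
We have the identity
$$\langle x-\mu,y-\mu\rangle-\langle x-\mu',y-\mu'\rangle=\tfrac12\{W(x)+W(y)\}.$$
Let $H=k_\mu-k_{\mu'}$. The function $H(x,y)+H(x,z)-H(y,z)$ is bounded by $6u$. It equals $W(x)$ unless one of its six inner products is clipped. Let $e(x)$ be the probability of clipping when $y,z\sim P$ independently, and let $g(x)$ be the average of the function over $y,z$. Then
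$$Pe\le6\rho/u,\qquad g=2(r_\mu-r_{\mu'})-P(r_\mu-r_{\mu'}),\qquad P|g|\le6\rho.$$
If $e(x)<1$, then $|W(x)|\le6u$, and so $|W(x)-g(x)|\le12u\,e(x)$. In all cases, $\min(|W|,u)\le|g|+12ue$. Thus $P\min(|W|,u)\le78\rho$, and Markov's inequality gives (14).

**Step 3: the test.** Let $\mathbf K$ be the $n\times n$ matrix with entries $k_{\mu_1}(x_i,y_j)$, and let $\xi_1,\ldots,\xi_n$ be its columns. Let
$$V(x)=\|x-\mu_0\|^2-\|x-\mu_1\|^2,\qquad\bar V=\max\{\min(V,a),-4T\}.$$
Reject if all four of the following hold:

(i) $|\langle x_i-\mu_1,y_j-\mu_1\rangle|\le u$ for all $i,j$.

(ii) $\|\mathbf K\|_{\rm op}^2\le nu^2$.

(iii) $U:=\frac1{n(n-1)}\sum_{j\ne j'}\langle\xi_j,\xi_{j'}\rangle\le u^2/\sqrt n$.

(iv) $\prod_i\bigl\{1+(\bar V(x_i)-\frac14)/(10T)\bigr\}\ge1/\alpha$.

**Step 4: power.** Let $P=N_{\mu_1}$. Each inner product in (i) exceeds $u$ in absolute value with probability at most $2\exp\{-c\min(u^2/D,u)\}$. So (i) holds with probability tending to one if $C_1$ is large.

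On that event $\mathbf K=\mathbf X\mathbf Y^\top$, where $\mathbf X,\mathbf Y$ are independent standard Gaussian $n\times D$ matrices. This product has the law of $\mathbf Z(\mathbf Y\mathbf Y^\top)^{1/2}$, with $\mathbf Z$ an independent standard Gaussian $n\times n$ matrix. Its norm is $O_P(\sqrt{nD})$, so (ii) holds with probability tending to one.

Computed without clipping, $U$ has mean zero and variance
$$\frac{2\,\mathbb E\operatorname{tr}(\mathbf X\mathbf X^\top)^2}{n(n-1)}=\frac{2D(D+n+1)}{n-1}\le\frac{CD^2}n.$$
Since $u^2/D\to\infty$, (iii) holds with probability tending to one.

Finally, $V\sim N(\Delta^2,4\Delta^2)$ with $\Delta=\|\mu_0-\mu_1\|\ge1$. By (13), $P\bar V\ge1/2$, and also $P\bar V^2\le C$. We use $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. For large $T$, the reciprocal of each factor in (iv) then has mean at most $1-1/(80T)$. So (iv) fails with probability at most $e^{-n/(80T)}/\alpha\le1/8$.

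None of these bounds depends on the two means. The power is therefore at least $3/4$ for large $D$.

**Step 5: validity.** Let $P$ be any distribution under which the test rejects with probability greater than $\alpha$. We must show that $d(N_{\mu_0},P)>d(N_{\mu_1},P)$. We first show that $\mu_1$ is central.

The $n$ pairs $(x_i,y_i)$ are independent. So (i) gives $(1-\pi_{\mu_1})^n>\alpha$, and $u\pi_{\mu_1}\le u\log(1/\alpha)/n$.

With probability greater than $\alpha/2$, the points $x_1,\ldots,x_n$ are such that (ii) and (iii) both hold with conditional probability greater than $\alpha/2$. Fix such points. The columns $\xi_j$ are then iid, with $\|\xi_j\|^2\le nu^2$ and mean $\mathbf r=(r_{\mu_1}(x_i))_{i\le n}$. Let $\Sigma=\mathbb E\xi_j\xi_j^\top$, with top eigenvalue $\ell$ and unit eigenvector $v$.

The variables $\langle v,\xi_j\rangle^2$ lie in $[0,nu^2]$ and have mean $\ell$. Under (ii) their average is at most $u^2$. If $\ell>2u^2$, Chebyshev's inequality bounds the probability of this by $4u^2/\ell$. Hence $\ell\le8u^2/\alpha$.

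Now $\mathbb EU=\|\mathbf r\|^2$, and $\operatorname{tr}\Sigma^2\le\ell nu^2$. So
$$\operatorname{Var}U\le\frac{4\,\mathbf r^\top\Sigma\mathbf r}n+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\le\frac{C(u^2\|\mathbf r\|^2+u^4)}n.$$
If $\|\mathbf r\|^2>2u^2/\sqrt n$, then (iii) and Chebyshev's inequality give $\alpha/2<4\operatorname{Var}(U)/\|\mathbf r\|^4$. In either case $\|\mathbf r\|^2\le Cu^2/\sqrt n$.

We have shown that $n^{-1}\sum_i|r_{\mu_1}(x_i)|\le Cun^{-3/4}$ with probability greater than $\alpha/2$. This average has mean $P|r_{\mu_1}|$ and variance at most $uP|r_{\mu_1}|/n$. One more use of Chebyshev's inequality gives
$$P|r_{\mu_1}|\le2Cun^{-3/4}+\frac{8u}{\alpha n}.$$
So $\mu_1$ is central if $C_2$ is large enough, depending only on $\alpha$.

In particular $\mu_P$ exists, and (14) holds for $W(x)=\|x-\mu_1\|^2-\|x-\mu_P\|^2$. Considering the cases $V<0$ and $V\ge0$ shows that
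$$[W+V]_{2T}-[W]_{2T}\ge\bar V-a\,\mathbb I\{|W|>T\}.$$
Integrating and using (14),
$$d(N_{\mu_0},P)-d(N_{\mu_1},P)>P\bar V-\tfrac14.$$
If $P\bar V\le1/4$, the product in (iv) is nonnegative with mean at most 1, and (iv) has probability at most $\alpha$. Hence $P\bar V>1/4$, and the difference above is positive. So the test satisfies (2), and $n^*(D)\le2n\le C(D\log D)^{2/7}$. $\Box$

### Proof of Theorem 6

Write $h_\theta=h(P_\theta,P)$. We use Proposition 3 of Baraud and Birgé (2018). With our normalization of $h$, it states that for every distribution $P$,
$$P\psi_{\theta\theta'}\le2h_\theta^2-\tfrac3{16}h_{\theta'}^2,\qquad P\psi_{\theta\theta'}^2\le\tfrac3{\sqrt2}(h_\theta^2+h_{\theta'}^2).\tag{15}$$
Note that $\psi_{\theta\theta'}=-\psi_{\theta'\theta}$. If $P=P_{\theta_0}$, then (15) gives $\Upsilon_P(\theta)=0$ when $h_\theta=0$, and $\Upsilon_P(\theta)\ge\frac3{16}h_\theta^2$ in general. This proves the first claim.

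By Bernstein's inequality and a union bound over at most $2M^2$ functions, $P\in\mathcal R$ with probability at least $1-\alpha$. On this event $\tilde C$ contains every pairwise target of $P$.

Let $P'\in\mathcal R$ as well, and write $\psi=\psi_{\theta\theta'}$. The constraints for $g=\psi^2$ give
$$P'\psi^2\le2P_n\psi^2+6x\le3P\psi^2+12x.$$
The constraints for $g=\psi$, together with (15), then give
$$|P'\psi-P\psi|\le\tfrac1{16}(h_\theta^2+h_{\theta'}^2)+Cx.$$
Let $\theta_0$ minimize $h_\theta$. By (15) and the last display,
$$\Upsilon_{P'}(\theta_0)\le3h_{\theta_0}^2+Cx,\qquad\Upsilon_{P'}(\theta)\ge P'\psi_{\theta\theta_0}\ge\tfrac18h_\theta^2-3h_{\theta_0}^2-Cx.$$
So every minimizer $\theta$ of $\Upsilon_{P'}$ has $h_\theta^2\le C(h_{\theta_0}^2+x)$. Since $x\le C\log(M/\alpha)/n$, the result follows. $\Box$
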